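\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}

\title{An Exact Mixed Integer Formulation for Continuous Supply Chain Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal routing in the queue--processor networks of G\"ottlich, Herty and Klar. Han, Friesz and Yao formulated a time discretization of this problem as a mixed integer program (MIP). We show that the continuous-time problem itself, with arbitrary measurable controls, is equivalent to a finite MIP. We assume that the processing times are multiples of a step $h$, that the supply rates are constant on each of the $N$ steps, and that the cost and side constraints involve only product counts at multiples of $h$. No convexity or monotonicity is required. On a fixed acyclic graph the program has $O(N\log N)$ binary variables, $O(\log N)$ if only terminal counts matter, and none for monotone problems. Its size is polynomial for acyclic networks of bounded depth and can be exponential otherwise. Two further results show the limits of such formulations. Feasibility under linear side constraints is PSPACE-hard on acyclic networks. If the cost may also contain time integrals of queue lengths, deciding whether the optimal value is zero is undecidable, even at depth two.
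\end{abstract}

\section{Introduction}
\subsection{Modeling overview}
Continuum models describe a production system by densities and flows instead of individual parts. Armbruster, Degond and Ringhofer \cite{ADR} derived a conservation law for a production line. G\"ottlich, Herty and Klar \cite{GHK1,GHK2} placed a buffer queue in front of each processor and extended the model to networks, where the control is the division of the flow at each vertex.

A processor in this model must work at full capacity whenever its queue is nonempty. The controller can route products but cannot hold them back. This makes the set of trajectories nonconvex and separates the problem from classical flows over time, where continuous and discrete time often give the same optimum \cite{FT}.

\subsection{Numerical techniques}
F\"ugenschuh et al.\ \cite{FGHKM} turned a finite difference scheme for the network into a MIP, and Dittel et al.\ \cite{DFGH} developed presolve techniques for it. Under assumptions on the cost, a coarse-grid version of that MIP is equivalent to a linear program \cite{FGHKM2}. Han, Friesz and Yao \cite{HFY} removed the spatial grid by means of the Lax formula. Their main theorem gives a MIP with $N|\mathcal A|$ binary variables, for $N$ time steps and arc set $\mathcal A$, whose cost is a linear function of the product counts at the grid times.

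All these programs optimize a discretized system. When the processing times are multiples of the step, the program of \cite{HFY} evaluates the dynamics exactly, but only for controls that are constant on each step. Section~\ref{secex} gives a four-arc network with a linear cost on which this restriction loses optimality for every uniform grid. We know of no earlier finite formulation of the continuous-time problem for general linear costs.

This article gives one, under the assumptions of Section~\ref{secmodel}. Each step is divided into $K$ cells whose lengths are decision variables, and the same division is used in every step. The approach has the following properties.
\begin{enumerate}
\item An explicit finite $K$ makes the program exact (Theorem~\ref{main}). The cost and side constraints may be arbitrary functions of the counts at the grid times.
\item Binary variables are needed only for counts in which the problem is not monotone. On a fixed acyclic graph their number is $O(N\log N)$ in general and $O(\log N)$ for terminal problems (Corollary~\ref{cor}).
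\item The size is polynomial for acyclic networks of bounded depth. Unless $\mathrm{NP}=\mathrm{PSPACE}$, no polynomial-time construction handles all acyclic networks with linear side constraints (Theorem~\ref{hard}).
\item The restriction to counts at finitely many times cannot be dropped. With an integral inventory cost, no algorithm produces an exact mixed integer linear program (Theorem~\ref{undec}).
\end{enumerate}

Several ingredients have precedents. Variable time points are used in process scheduling \cite{FL} and in algorithms for convex fluid control problems \cite{LB}. Routing by cumulative count, which makes a queueing network monotone, is used by Baccelli and Foss \cite{BF}. Logarithmic encodings of disjunctions are studied in \cite{VN}. The new step is to show that finitely many backward characteristics of the Lax formula certify a continuous trajectory.

Section~\ref{secmodel} states the model. Section~\ref{secvar} develops the variational method on a variable grid, and Section~\ref{secopt} derives the MIP. Section~\ref{secex} contains the example, and Section~\ref{seclim} proves the two negative results.

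\section{Supply chain network model}\label{secmodel}

\begin{definition}\label{net}{\bf (Network)}
A network is a finite directed graph $G(\mathcal A,\mathcal V)$, possibly with cycles and parallel arcs, together with a step $h>0$, a horizon $T=Nh$ and the following data. We write $t_i=ih$.

1. Each arc $e$ is an initially empty processor with capacity $\mu^e>0$ and processing time $\tau^e=\Delta^eh$, where $\Delta^e\geq1$ is an integer. Its queue has initial size $q^e_0\geq0$.

2. A vertex without outgoing arcs is an exit. Every other vertex $v$ has a nondecreasing cumulative supply $E^v$, with $E^v(0)=0$, that is affine on each $[t_{i-1},t_i]$.
\end{definition}

Rational processing times, a rational horizon and piecewise constant supply rates with rational break points fit this definition for a suitable $h$. The \emph{depth} of an acyclic network is the largest number of arcs on a path.

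Let $\mathcal I^v$ and $\mathcal O^v$ be the sets of arcs entering and leaving $v$. Let $Q^e(t)$ count the products that have joined the queue of $e$ by time $t$, including the initial ones. By the Lax formula of \cite{HFY}, the number released into the processor is
\begin{equation}\label{lax}
U^e(t)=\min\Big\{\mu^et,\ \min_{0\leq s\leq t}\big[Q^e(s)+\mu^e(t-s)\big]\Big\},
\end{equation}
and the number that have left it is $W^e(t)=U^e(t-\tau^e)$. We put $U^e=0$ at negative times. The queue is $q^e=Q^e-U^e$. Almost everywhere, the release rate is $\mu^e$ where $q^e>0$ and equals the arrival rate where $q^e=0$.

A \emph{trajectory} is a family of nondecreasing functions $Q^e$ with $Q^e(0)=q_0^e$ such that, at every vertex other than an exit,
\begin{equation}\label{node}
\sum_{e\in\mathcal O^v}\big(Q^e(t)-q^e_0\big)=P^v(t):=E^v(t)+\sum_{f\in\mathcal I^v}W^f(t).
\end{equation}
Since $P^v$ is Lipschitz, so is each $Q^e$. Thus trajectories correspond to measurable allocation rates $A^{v,e}\geq0$ with $\sum_eA^{v,e}=1$ and $\dot Q^e=A^{v,e}\dot P^v$.

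The \emph{sample vector} of a trajectory is $x=(Q^e(t_i),U^e(t_i))_{e\in\mathcal A,\,1\leq i\leq N}$. Given a real function $\mathcal F$ and a set $\mathcal C$, we consider the problem
\begin{equation}\label{P}
\text{minimize }\mathcal F(x)\text{ over all trajectories with }x\in\mathcal C.
\end{equation}
The variables $Q_i^e$, $W_i^e$ and $R_i^e$ of \cite{HFY} are affine functions of $x$; in particular $R^e_{i+\Delta^e}=U^e(t_i)-\mu^et_i$. So \eqref{P} includes every cost admitted by the main theorem of that paper.

\section{Variational method on a variable grid}\label{secvar}
\subsection{Solutions in discrete form}
A \emph{periodic grid with $K$ phases} is given by
\begin{equation}\label{grid}
\delta_1,\dots,\delta_K\geq0,\qquad\sum_k\delta_k=h,\qquad s_{iK+k}=ih+\delta_1+\dots+\delta_k\quad(0\leq k\leq K).
\end{equation}
We use the indices $0\leq j\leq NK$ and call $[s_{j-1},s_j]$ a \emph{cell}. Note that $s_{iK}=t_i$ and $s_j-\tau^e=s_{j-\Delta^eK}$.

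A \emph{subsolution} is an array $(Q^e_j,U^e_j)$, with $Q^e_0=q^e_0$ and $U^e_j=0$ for $j\leq0$, such that for $j\geq1$
\begin{gather}
Q^e_{j-1}\leq Q^e_j,\qquad \sum_{e\in\mathcal O^v}(Q^e_j-q^e_0)=P^v_j:=E^v(s_j)+\sum_{f\in\mathcal I^v}U^f_{j-\Delta^fK},\label{sub1}\\
U^e_{j-1}\leq U^e_j\leq\min\big\{Q^e_j,\ U^e_{j-1}+\mu^e(s_j-s_{j-1})\big\}.\label{sub2}
\end{gather}
It is a \emph{grid solution} if the right inequality in \eqref{sub2} is always an equality. Its sample vector consists of the entries with $j=iK$. The values of any trajectory on a periodic grid form a subsolution.

Put $\Lambda^e(0,j)=\mu^es_j$, and $\Lambda^e(l,j)=Q^e_l+\mu^e(s_j-s_l)$ for $1\leq l\leq j$. Summing \eqref{sub2} shows that every subsolution satisfies
\begin{equation}\label{upper}
U^e_j\leq\Lambda^e(l,j),\qquad0\leq l\leq j.
\end{equation}

\begin{lemma}\label{exact}{\bf (Grid solutions are exact)}
The grid solutions are precisely the grid values of the trajectories whose allocation rates are constant on each cell. For such a trajectory, every $Q^e$ and $U^e$ is concave on each cell.
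\end{lemma}
\begin{proof}
Since $\tau^e\geq h$, the allocation rates determine a unique trajectory, step by step. Let them be constant on cells, and suppose that concavity holds on the cells before the $j$th. On the $j$th cell, $E^v$ is affine and each $W^f$ is zero or a translate of $U^f$ on an earlier cell. So $P^v$ is concave there, and hence so is $Q^e$.

For $t$ in this cell, \eqref{lax} expresses $U^e(t)$ as the smaller of $U^e(s_{j-1})+\mu^e(t-s_{j-1})$ and the minimum of $Q^e(s)+\mu^e(t-s)$ over $[s_{j-1},t]$. The latter minimum is attained at an endpoint, and $U^e(s_{j-1})\leq Q^e(s_{j-1})$. Therefore
\[
U^e(t)=\min\big\{Q^e(t),\ U^e(s_{j-1})+\mu^e(t-s_{j-1})\big\}.
\]
This function is concave, and $t=s_j$ gives equality in \eqref{sub2}.

Conversely, given a grid solution, use the rate $(Q^e_j-Q^e_{j-1})/(P^v_j-P^v_{j-1})$ on the $j$th cell, with an arbitrary allocation when the denominator vanishes. By induction on $j$ and the first part, the resulting trajectory has the given grid values.
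\end{proof}

\subsection{Backward characteristics}
A subsolution may hold products back. Releasing them changes the counts downstream, and we need a condition under which selected counts stay unchanged.

Fix a set $B\subseteq\mathcal A\times\{1,\dots,N\}$. The sample $U^e(t_i)$ is \emph{pinned} if $(e,i)\in B$. The sample $Q^e(t_i)$ is pinned if every arc $g$ entering the tail of $e$ satisfies $i\leq\Delta^g$ or $(g,i-\Delta^g)\in B$. When $B$ is the whole product set, all samples are pinned.

Let $\omega(e)$ be the number of directed walks $(e_r,\dots,e_1,e_0)$, $r\geq0$, with last arc $e_0=e$ and $\Delta^{e_1}+\dots+\Delta^{e_r}<N$. A \emph{chain} $c$ consists of a pair $(e,i)\in B$ and one of these walks. Its \emph{leading arc} is $e_r$. If $r\geq1$, its \emph{parent} $c'$ is obtained by deleting $e_r$. From now on we set
\begin{equation}\label{K}
K=1+\sum_{(e,i)\in B}\omega(e),
\end{equation}
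so that there are $K-1$ chains.

A \emph{certificate} for a subsolution assigns an index $l(c)$ to every chain so that
\begin{equation}\label{cert}
0\leq l(c)\leq j(c),\qquad U^{e_r}_{j(c)}=\Lambda^{e_r}\big(l(c),j(c)\big).
\end{equation}
Here $j(c)=iK$ if $r=0$, and $j(c)=\max\{l(c')-\Delta^{e_r}K,\,0\}$ if $r\geq1$.

\begin{lemma}\label{sample}{\bf (Existence of certificates)}
For every trajectory there is a periodic grid with $K$ phases on which its values form a subsolution with a certificate.
\end{lemma}
\begin{proof}
We define times $\sigma(c)\leq t(c)$ by induction on $r$. Let $t(c)=t_i$ if $r=0$, and let $t(c)=\max\{\sigma(c')-\tau^{e_r},0\}$ otherwise. Apply \eqref{lax} to the leading arc at time $t(c)$. If the first term attains the minimum, put $\sigma(c)=0$. Otherwise let $\sigma(c)$ be a minimizing $s$, which is then positive.

Use the $K-1$ residues of the times $\sigma(c)$ modulo $h$, in increasing order and with repetitions, as the partial sums of the $\delta_k$. Every $\sigma(c)$ is then a grid point. Let $l(c)$ be the least index with $s_{l(c)}=\sigma(c)$. Then $s_{j(c)}=t(c)$, so $l(c)\leq j(c)$. Moreover $l(c)=0$ exactly when $\sigma(c)=0$, and \eqref{cert} follows from the choice of $\sigma(c)$.
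\end{proof}

\begin{lemma}\label{compare}{\bf (Comparison)}
If a subsolution $(Q,U)$ has a certificate, then the same grid carries a grid solution $(\tilde Q,\tilde U)\geq(Q,U)$ with the same pinned samples.
\end{lemma}
\begin{proof}
We route by count instead of by time. For $e\in\mathcal O^v$, let $\varphi^e$ be the piecewise affine interpolant with $\varphi^e(P^v_j)=Q^e_j$ for all $j$. It is well defined, because $P^v_j=P^v_{j-1}$ forces $Q^e_j=Q^e_{j-1}$. Extend these functions beyond $P^v_{NK}$ with slope one for one outgoing arc and slope zero for the others. Then each $\varphi^e$ is nondecreasing, and $\sum_{e\in\mathcal O^v}(\varphi^e(z)-q^e_0)=z$ for $z\geq0$.

Starting from the same initial values, define recursively
\begin{gather*}
\tilde P^v_j=E^v(s_j)+\sum_{f\in\mathcal I^v}\tilde U^f_{j-\Delta^fK},\qquad\tilde Q^e_j=\varphi^e(\tilde P^v_j),\\
\tilde U^e_j=\min\big\{\tilde Q^e_j,\ \tilde U^e_{j-1}+\mu^e(s_j-s_{j-1})\big\}.
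\end{gather*}
By induction on $j$, these sequences are nondecreasing and dominate $P$, $Q$ and $U$. In particular $(\tilde Q,\tilde U)$ is a grid solution.

We claim that $\tilde U^f_{j(c)}=U^f_{j(c)}$ for every chain $c$ with leading arc $f=e_r$. We use induction on decreasing $r$, and write $j=j(c)$ and $l=l(c)$. If $l=0$, then $\tilde U^f_j\leq\mu^fs_j=U^f_j$, which suffices.

Suppose $l\geq1$. Then no ancestor of $c$ has index zero, so
\[
l\leq(i-\Delta^{e_1}-\dots-\Delta^{e_r})K.
\]
Let $g$ enter the tail $v$ of $f$. If $l\leq\Delta^gK$, both $\tilde U^g$ and $U^g$ vanish at the index $l-\Delta^gK$. Otherwise the displayed bound shows that prefixing $g$ to $c$ gives a chain, and the induction hypothesis shows that $\tilde U^g$ and $U^g$ agree at that index. Hence $\tilde P^v_l=P^v_l$ and $\tilde Q^f_l=Q^f_l$. Now \eqref{upper} and \eqref{cert} give
\[
\tilde U^f_j\leq\tilde Q^f_l+\mu^f(s_j-s_l)=U^f_j,
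\]
which proves the claim.

The chains with $r=0$ show that the pinned samples of $U$ are unchanged. If $Q^e(t_i)$ is pinned and $v$ is the tail of $e$, it follows that $\tilde P^v_{iK}=P^v_{iK}$, so this sample is unchanged too.
\end{proof}

\section{Optimizing network flow}\label{secopt}
\subsection{Exact mixed integer programs}
Conditions \eqref{grid}--\eqref{sub2} are jointly linear in $\delta$, $Q$ and $U$. Indeed, each $s_j$ lies in a known step, on which $E^v$ is affine. The number
\[
M=\max_eq_0^e+\max_vE^v(T)+2T\sum_e\mu^e
\]
bounds every $\Lambda^e(l,j)$. We define two programs. Both minimize $\mathcal F(x)$ subject to $x\in\mathcal C$ and \eqref{grid}--\eqref{sub2}, with $\delta$ as a variable.

\emph{Program I} adds binary variables $\beta^e_j$ and the constraints
\[
U^e_j\geq Q^e_j-M\beta^e_j,\qquad U^e_j\geq U^e_{j-1}+\mu^e(s_j-s_{j-1})-M(1-\beta^e_j).
\]
These say that $(Q,U)$ is a grid solution. With $K=1$ this would be the program of \cite{HFY}.

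\emph{Program II} instead adds, for each chain, $\lceil\log_2(NK+1)\rceil$ binary variables that form the binary expansion of an integer $l(c)\leq NK$. For a fixed integer $l$, let $H_c(l)$ be the number of positions in which these variables differ from the expansion of $l$. This is an affine function of the variables.

For a chain with $r=0$ and each $l\in\{0,\dots,NK\}$, put $j=iK$ and $H=H_c(l)$. For a chain with $r\geq1$ and each pair $l,l'\in\{0,\dots,NK\}$, put $j=\max\{l'-\Delta^{e_r}K,0\}$ and $H=H_c(l)+H_{c'}(l')$. In each case impose
\[
H\geq1\quad\text{if }l>j,\qquad U^{e_r}_j\geq\Lambda^{e_r}(l,j)-MH\quad\text{if }l\leq j.
\]
By \eqref{upper}, these constraints say precisely that the indices $l(c)$ form a certificate.

We call problem \eqref{P} \emph{monotone outside $B$} if increasing unpinned coordinates of a vector $x\in\mathcal C$ keeps it in $\mathcal C$ and does not increase $\mathcal F$. Every problem is monotone outside $B=\mathcal A\times\{1,\dots,N\}$.

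\begin{theorem}\label{main}{\bf (Exact MIP formulation of the continuous-time problem)}
Consider a network as in Definition~\ref{net}. Let problem \eqref{P} be monotone outside $B$, and let $K$ be given by \eqref{K}.
\begin{enumerate}
\item[(a)] Problem \eqref{P}, Program I and Program II have the same infimum. Every feasible point of either program yields a feasible trajectory of no greater cost whose allocation rates are constant on each of the $NK$ cells.
\item[(b)] If $B=\mathcal A\times\{1,\dots,N\}$ and $\mathcal C$ is the whole space, the feasible set of each program projects exactly onto the set of sample vectors of all trajectories.
\item[(c)] Program I has $NK|\mathcal A|$ binary variables, and Program II has
\[
(K-1)\lceil\log_2(NK+1)\rceil.
\]
Apart from $x\in\mathcal C$, both have $O(NK|\mathcal A|)$ real variables and $O(NK|\mathcal A|+N^2K^3)$ linear constraints.
\end{enumerate}
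In particular, both are mixed integer linear programs when $\mathcal F$ is linear and $\mathcal C$ is a polyhedron.
\end{theorem}
\begin{proof}
By Lemma~\ref{sample}, a feasible trajectory gives a feasible point of Program II with the same sample vector. By Lemma~\ref{compare} and monotonicity, a feasible point of Program II gives a feasible point of Program I of no greater cost. By Lemma~\ref{exact}, a feasible point of Program I gives a feasible trajectory with the same sample vector and with rates constant on cells. This proves (a).

When all samples are pinned, each of the three constructions preserves the sample vector, which proves (b). Part (c) follows by counting.
\end{proof}

\begin{corollary}\label{cor}
Consider a network as in Definition~\ref{net}.
\begin{enumerate}
\item[(a)] If the network is acyclic with depth $D$ and in-degrees at most $r$, then $K\leq1+N|\mathcal A|(1+r+\dots+r^{D-1})$. For bounded $D$, both programs have size polynomial in $N$ and $|\mathcal A|$.
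\item[(b)] On a fixed acyclic graph, Program II has $O(N\log N)$ binary variables. If $\mathcal F$ and $\mathcal C$ involve only the counts $Q^e(T)$, $U^e(T)$ and $W^e(T)$, then $O(\log N)$ suffice.
\item[(c)] If the problem is monotone outside $B=\emptyset$, then on any graph Program II has no binary variables and uses the original grid.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a) we have $\omega(e)\leq1+r+\dots+r^{D-1}$. On a fixed acyclic graph this gives $K=O(1+|B|)$. For terminal counts, let $B$ consist of the pairs $(e,N)$ and, when $\Delta^e<N$, the pairs $(e,N-\Delta^e)$. These pin all terminal counts, and $|B|\leq2|\mathcal A|$. In (c) we have $K=1$.
\end{proof}

\subsection{Model extensions}
The buffer limits and inventory costs of \cite{HFY} involve only the queues $q^e(t_i)=Q^e(t_i)-U^e(t_i)$ at the grid times. Theorem~\ref{main} covers both. A controlled inflow of bounded rate is obtained by giving a supply vertex an extra arc to an exit.

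\subsection{Comparison with existing approaches}
By Lemma~\ref{exact}, the program of \cite{HFY} solves \eqref{P} over controls that are constant on each step. Theorem~\ref{main} solves it over all measurable controls. On a fixed acyclic graph, the number of binary variables grows by at most a logarithmic factor, and for terminal problems it falls from order $N$ to order $\log N$. The price is a larger number of real variables and constraints.

Corollary~\ref{cor}(c) includes throughput maximization. It is the continuous-time counterpart of the linear reformulation in \cite{FGHKM2}.

\section{An example}\label{secex}
Let $h=1$, $T=3$ and $0<\kappa<1$, with all processing times equal to one and all queues initially empty. Vertex 1 receives supply at rate 2 during $[0,1]$. It has an arc $a$ of capacity 1 to vertex 2 and an arc to an exit. Vertex 2 has two arcs to the exit, one of which is an arc $c$ of capacity $\kappa$. The two unnamed arcs have capacity 2. Consider the linear cost
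\[
\mathcal F=U^a(1)+2Q^c(2)-2U^c(3).
\]

Let $1-\ell$ be the last time in $[0,1]$ at which $q^a=0$. Then $q^a(1)\leq\ell\leq U^a(1)$. At most $q^a(1)$ products reach vertex 2 during $[2,3]$, so $U^c(3)-Q^c(2)\leq\min\{\kappa,\ell\}$. Consequently
\[
\mathcal F\geq\ell-2\min\{\kappa,\ell\}=-\kappa+|\ell-\kappa|.
\]
The value $-\kappa$ is attained by sending the supply to $a$ exactly during $[1-\kappa,1]$, and sending the output of $a$ to $c$ exactly after time 2.

If the rates are constant on cells of length $1/n$, a queue of $a$ that is empty inside a cell stays empty until the cell ends. So $\ell$ is a multiple of $1/n$. By Lemma~\ref{exact}, the program of \cite{HFY} with step $1/n$ therefore misses the optimum by at least the distance from $\kappa$ to $\frac1n\mathbb Z$. This distance is $1/(3n)$ when $\kappa=1/3$ and $n$ is a power of two. For irrational $\kappa$ it is positive for every $n$. Theorem~\ref{main} gives the exact value with $h=1$.

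\section{Limits of exact formulations}\label{seclim}
\subsection{Networks of unbounded depth}
For acyclic networks, \eqref{K} gives $K\leq1+N|\mathcal A|2^{|\mathcal A|}$. We show that exponential growth does occur. Repeated doubling of a switching pattern was used for flows with time-dependent capacities by Bl\"asius, Feilhauer and Westenfelder \cite{BFW}. In our setting the data vary on only a few steps, and the doubling comes from the ban on holding products back.

\begin{theorem}\label{hard}{\bf (Size of exact formulations)}
Consider initially empty acyclic networks with rational data and $N\leq|\mathcal V|+2$, and let $\mathcal C$ be a rational polyhedron given by inequalities.
\begin{enumerate}
\item[(a)] Deciding whether \eqref{P} is feasible is PSPACE-hard. Hence, unless $\mathrm{NP}=\mathrm{PSPACE}$, no polynomial-time algorithm converts all such problems into equivalent mixed integer linear programs.
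\item[(b)] For every $d\geq1$ there is a feasible instance with $O(d)$ arcs in which no feasible trajectory has rates constant on the cells of a periodic grid with fewer than $2^d$ phases.
\end{enumerate}
\end{theorem}

We build acyclic networks with zero processing times on $[0,3h]$. To restore positive times, number the vertices $\nu(v)=0,1,\dots$ in topological order and give an arc from $u$ to $v$ the processing time $(\nu(v)-\nu(u))h$. Delay the supply at $v$, and the samples of the arcs leaving $v$, by $\nu(v)h$. This only shifts the clock at each vertex, and $N=|\mathcal V|+2$ suffices.

Let $Z\subset(0,3h)$ be a finite union of disjoint closed intervals. A \emph{drain for $Z$} is a network with linear sample constraints and an inlet vertex, with the following property: when the inlet is fed at a rate at most 1, the constraints can be met if and only if that rate is $\mathbf 1_Z$. A \emph{tap for $Z$} is a feasible network with an outlet arc that releases at rate $\mathbf 1_Z$ whenever the constraints are met. Scaling gives drains and taps of any positive amplitude.

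A unit-capacity arc to an exit, with $Q(h)=0$ and $Q(2h)=Q(3h)=h$, is a drain for $[h,2h]$.

If arcs of capacities $c_1,\dots,c_m$ are the only feeders of a drain of amplitude $\sum c_k$, each must release at rate $c_k\mathbf 1_Z$. We call these arcs \emph{ports for $Z$}. One drain thus provides any number of ports. By \eqref{lax}, a port of capacity $c$ has the required output exactly when both of the following hold:
\begin{enumerate}
\item[(P1)] It receives nothing outside $Z$.
\item[(P2)] For each component $[s,s']$ of $Z$ and each $t\in[s,s']$, it receives at least $c(t-s)$ during $[s,t]$, with equality for $t=s'$.
\end{enumerate}

\begin{lemma}\label{shift}
Let $Z=\bigcup_{s\in S}[s,s+\ell]$ and $0<\alpha'<\alpha$. Suppose that the intervals $[s-\alpha,s+\ell]$ are disjoint and lie in $(0,3h)$, and put $Z'=\bigcup_s[s-\alpha,s-\alpha']$. From one drain for $Z$ and $O(1)$ further arcs, one can build a tap for $\bigcup_s[s-\alpha,s]$, a drain for $Z'$, or a drain for $Z\cup Z'$.
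\end{lemma}
\begin{proof}
Put $\lambda=1+\ell/\alpha$ and $\hat Z=\bigcup_s[s-\alpha,s+\ell]$. Take an arc $g$ of capacity $\lambda$. Two arcs leave its head: a port for $Z$ of capacity $\lambda$, and an arc $e$ of capacity 1. Two arcs of capacity 1 leave the head of $e$: a port for $Z$, and an outlet whose total inflow is constrained to be at most $\alpha|S|$.

During $[s,s+\ell]$ the first port needs all that $g$ can release, so $e$ receives nothing. The second port needs the amount $\ell$, so $q^e(s)\geq\ell$. Since $q^e$ grows at rate at most $\ell/\alpha$, it is positive on $(s-\alpha,s]$. During this interval $e$ releases at rate 1, and by (P1) all of this goes to the outlet. This exhausts the allowance $\alpha|S|$.

It follows that $e$ releases nothing outside $\hat Z$. So it is empty there and receives nothing there. To reach $q^e(s)\geq\ell$, it must receive at rate $\lambda$ throughout $[s-\alpha,s]$. Thus $g$ releases at rate $\lambda\mathbf 1_{\hat Z}$, and the outlet carries rate 1 exactly on $\bigcup_s[s-\alpha,s]$. Conversely, these flows meet all constraints. Hence $g$ acts as a port for $\hat Z$.

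For the tap, feed $g$ from a vertex with constant supply rate $\lambda$ and a second arc to an exit.

For the drain for $Z'$, lead the outlet to an exit and use the tail of $g$ as the inlet, with amplitude $\lambda$. Feed this vertex also by a tap for $\bigcup_s[s-\alpha',s]$ of amplitude $\lambda(\alpha'+\ell)/\alpha'$. By (P2), the outside inflow during $[s-\alpha,s+\ell]$ must total $\lambda(\alpha-\alpha')$, and it must all arrive by time $s-\alpha'$. Since its rate is at most $\lambda$, it equals $\lambda\mathbf 1_{Z'}$. This inflow does satisfy (P1) and (P2). Rescale to amplitude 1.

For the union, take a new inlet with two unit-capacity arcs. One is a port for $Z$, and the other leads to the drain for $Z'$. Neither forms a queue when the inflow rate is at most 1, so that rate must be $\mathbf 1_Z+\mathbf 1_{Z'}$. In all three constructions, every port is attached to one suitably scaled drain for $Z$.
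\end{proof}

\emph{Proof of Theorem~\ref{hard}.}
Let $L=2^d$ and $h=6L+9$, and call $[j,j+1]$ slot $j$. For $1\leq r\leq7$, apply Lemma~\ref{shift} to $[h,2h]$ to obtain a drain for slot $6L+r$. Then apply the union construction with $\alpha=3L,3L/2,\dots,6$ in turn and $\alpha'=\alpha-1$. The result is a drain for the slots $6n+r$, $1\leq n\leq L$. One more application, with $\alpha=1$, gives a tap for the slots $6n+r-1$. In the same way we get a tap for the single slot $6L+6$. These networks have $O(d)$ arcs and data of bit length polynomial in $d$.

The inflow rate of the outlet of a tap for $L$ slots jumps upward $L$ times within one step. If the allocation rates are constant on cells, the concavity in Lemma~\ref{exact} forces each jump to be a grid point. This proves (b).

For (a), consider the following problem: given a CNF formula $\Phi(z,z')$ and $d$ in unary, decide whether there are Boolean vectors $z_1,\dots,z_{2L}$ with $\Phi(z_j,z_{j+1})$ true for all $j<2L$. This problem is PSPACE-hard. To see this, let $z$ contain a configuration of a polynomial-space machine, a $(d+1)$-bit counter and auxiliary variables. Let $\Phi$ advance the machine and the counter without overflow, require the initial configuration at counter zero, and require acceptance at the last counter value.

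Take two banks $b=0,1$ of variables. Round $n$ of bank $b$ starts at time $t^*=6n+3b$ and represents $z_{2n-1+b}$. For each variable of each bank, a tap of amplitude 5 feeds a vertex during the slots $t^*$. Two unit-capacity arcs lead from this vertex to two \emph{literal vertices}. Each literal vertex has unit-capacity arcs to an exit and to the test vertices defined next. The only arc leaving a test vertex is a port.
\begin{enumerate}
\item Each variable has a test vertex fed by its two literals. Its port has capacity 1 and is for the slots $t^*+4$.
\item Let $\varepsilon$ be the reciprocal of the number of clauses. For each bank $b$, each clause has a test vertex whose port has capacity $\varepsilon$ and is for the slots $t^*+3$. It is fed by the literals of the clause, taken from bank $b$ for $z$ and from bank $1-b$ for $z'$. For $b=1$, a tap of amplitude $\varepsilon$ supplies the last slot $6L+6$.
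\end{enumerate}

Suppose one of the two arcs of a variable receives the amount $X$ in slot $t^*$. Its queue at time $t^*+1$ is at most $4X/5$. So it is empty by time $t^*+5$, and it releases at most $(4X/5-3)^+$ in slot $t^*+4$. The two amounts add up to 5. The first test can therefore be met only if one arc receives everything. The corresponding literal vertex then receives rate 1 on $[t^*,t^*+5]$, and the other receives nothing in that round.

Slot $t^*+3$ is the first slot of the next round of the other bank. Hence each clause test, except in the last slot, requires a true literal for the corresponding pair $(z_j,z_{j+1})$. Conversely, a sequence satisfying $\Phi$ meets all tests, because no literal needs to supply more than rate 1 in any slot. This proves the hardness in (a). The last assertion holds because feasibility of mixed integer linear programs is in NP. \hfill$\Box$

\subsection{Inventory costs over continuous time}
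We now let the cost depend on queues at all times. Undecidability is known for the stability of multiclass queueing networks \cite{GK} and for time-bounded reachability in certain hybrid automata \cite{BDG}. The next result needs only one product type, a finite horizon and depth two.

\begin{theorem}\label{undec}{\bf (Undecidability)}
There exist a fixed acyclic network of depth two with rational data, unit processing times and $T=2$, a set $\mathcal A_0$ of arcs, and a rational affine function $\mathcal F$ that is nonnegative on sample vectors, with the following property. Given rational initial queues, it is undecidable whether the minimum over all trajectories of
\[
J=\mathcal F(x)+\sum_{e\in\mathcal A_0}\int_0^Tq^e(t)\,dt
\]
is zero. Equivalently, it is undecidable whether $\mathcal F(x)=0$ can be achieved with buffer capacity zero on $\mathcal A_0$ at all times.
\end{theorem}

The minimum exists by the Arzel\`a--Ascoli theorem. The theorem implies that no algorithm converts these problems into rational mixed integer linear programs with the same optimal value.

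The proof uses an auxiliary model without delays on the time interval $[0,1]$. A \emph{circuit} is a finite directed graph with a distinguished ground vertex and two kinds of arcs.
\begin{itemize}
\item A \emph{wire} carries any measurable flow between $0$ and its capacity $c(t)$.
\item A \emph{tank} has a rate $r(t)\geq0$, an initial content and a nonnegative inflow. Its outflow is $r(t)$ when it is nonempty, and the smaller of $r(t)$ and the inflow when it is empty. No tank starts at the ground.
\end{itemize}
Every vertex except the ground has a supply $b(t)$ of either sign. Each of the functions $b,c,r$ takes finitely many rational values. A \emph{solution} conserves flow almost everywhere at all vertices except the ground and leaves all tanks empty at time 1. Conservation bounds the inflow of each tank independently of the initial contents.

\emph{Normalization.} All time dependence can be moved into the supplies. For a wire from $p$ to $v$ we use a standard transformation \cite{AMO}. Introduce a vertex with supply $c(t)$ and wires of large constant capacity to $v$ and to $p$, and subtract $c(t)$ from the supply of $p$. For a tank from $p$ to $v$, choose a positive constant rate $R\geq\max r$. Give the tank a new tail with supply $R-r(t)$, fed from $p$ by a wire of large constant capacity, and subtract $R-r(t)$ from the supply of $v$. Both replacements preserve the solutions.

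\begin{lemma}\label{embed}
Suppose the data of a circuit are step functions with finitely many rational break points. Then one can construct a network of depth two and a cost $J$ of the form in Theorem~\ref{undec} such that $\min J=0$ exactly when the circuit has a solution. The initial tank contents enter only as initial queues.
\end{lemma}
\begin{proof}
Normalize the circuit. For each circuit arc $e$ from $p$ to $v$, let $c_e>0$ be the wire capacity or a bound on the tank inflow. Create a source with supply rate $c_e$ on $[0,1]$ and two outgoing processors. One leads to $p$ and has capacity $c_e$. The other leads to $v$. It has capacity $c_e$ if $e$ is a wire, and it has the rate and initial content of the tank otherwise. We interpret its inflow as the inflow of $e$.

Make the ground an exit. Give every other circuit vertex $v$ one outgoing processor $g_v$ to the exit, with a large capacity $\mu_v$. Give $v$ the supply rate
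\[
\mu_v+b_v(t-1)-\sum_{e\text{ leaving }v}c_e\ \geq\ 0\qquad\text{for }1\leq t\leq2.
\]
All other supplies are zero, and all processing times are one. The inflow rate of $g_v$ at time $t+1$ is then $\mu_v$ plus the imbalance of the circuit at $v$ at time $t$. Put
\[
J=\sum_{\text{tanks }e}q^e(1)+\sum_v\big(\mu_v-U^{g_v}(2)\big)+\sum_v\int_0^2q^{g_v}(t)\,dt.
\]
Every term is nonnegative. All vanish exactly when the tanks are empty at time 1 and each $g_v$ receives at rate $\mu_v$ almost everywhere on $[1,2]$. The latter condition says that flow is conserved.
\end{proof}

Next we force infinitely many switches with constant data. Let $\theta=19/20$, and fix an integer $k$ with $\rho:=\theta^k\leq1/2$. In this subsection, slot $j$ means $[1-\theta^j,1-\theta^{j+1})$ for $j\geq0$. Let $\chi$ be the indicator of the slots whose index is divisible by $k$.

\begin{lemma}\label{clock}{\bf (Clock)}
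There is a circuit with constant data that can be attached to a vertex $v$ so that its own conditions can be met, and force it to give $v$ the net supply $\chi$ almost everywhere.
\end{lemma}
\begin{proof}
Put
\[
\gamma=\frac{1-\theta}{1-\rho}\leq\frac1{10},\qquad\Gamma=20(3+2\gamma),\qquad\eta=\frac{\rho(1-\gamma)}{1+\rho}.
\]
Two tanks of rate $\Gamma$, with contents $q_1$ and $q_2$, share a tail with supply $2\Gamma-5$. The head of tank $j$ has supply $-\Gamma$, no outgoing arc, and two incoming unit-capacity wires with flows $y_j$ and $w_j$. The wire $w_j$ starts at $v$, whose supply is increased by 1. The wire $y_j$ starts at a vertex with supply $1+\eta$. From that vertex, a tank of rate 1 and content $z_j$ leads to a separate vertex with supply $-1$. The initial contents are
\[
q_1=3+2\gamma,\qquad q_2=0,\qquad z_1=1-\gamma-2\eta,\qquad z_2=0.
\]

In any solution, $y_j=w_j=0$ almost everywhere on $\{q_j>0\}$. Write $m=q_1+q_2$. Since all tanks end empty,
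\begin{equation}\label{mz}
m(t)=5(1-t)-\int_t^1(y_1+y_2+w_1+w_2),\qquad z_j(t)=\int_t^1y_j-\eta(1-t)\geq0.
\end{equation}
At $t=0$ these identities give $\int_0^1(y_1+y_2)=\int_0^1(w_1+w_2)=1-\gamma$.

\emph{Existence.} During slot 0, send all of the common supply to tank 2 and let all four wires carry zero. Tank 1 empties exactly at the end of this slot. During slots $1,\dots,k-1$, set $y_1=w_1=1$, and give the two tanks inflows $\Gamma-2$ and $\Gamma-3$. Using $\theta-\rho=(1-\gamma)(1-\rho)$, we find that at time $1-\rho$
\[
q_1=z_1=0,\qquad q_2=\rho(3+2\gamma),\qquad z_2=\rho(1-\gamma-2\eta).
\]
All contents remain nonnegative in between. This is the initial state multiplied by $\rho$, with the indices exchanged. Repeating the construction gives a solution with $1-w_1-w_2=\chi$.

\emph{Uniqueness of the output.} By \eqref{mz}, $m(t)\geq1-t$. So the zero sets of $q_1$ and $q_2$ are disjoint closed subsets of $[0,1)$. Both accumulate at 1, since $\int_t^1y_j>0$ for all $t<1$. Group their points into maximal consecutive runs belonging to one set, and let $I_0<I_1<\cdots$ be the convex hulls of the runs. These compact intervals alternate between the two tanks and tend to 1, and $0\in I_0$.

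Let $1-u_n$ be the right endpoint of $I_n$, and put $S_n=|I_n|+|I_{n+2}|+\cdots$. Then $G_n=u_n-S_{n+1}-S_{n+2}$ is the total length of the gaps after $I_n$. Put $g_n=G_n/u_n$.

At time $1-u_n$, \eqref{mz} gives $S_{n+2}\geq\eta u_n$ and $m\geq3u_n+2G_n$. All of $m$ is then in the tank that must be empty at the start of $I_{n+1}$. Therefore
\[
G_n-G_{n+1}\geq(3u_n+2G_n)/\Gamma.
\]
We also have
\[
\eta u_n\leq S_{n+2}=u_{n+1}-G_{n+1}-S_{n+3}\leq(1-\eta-g_{n+1})u_{n+1}.
\]
Let $\psi(g)=\eta g/(1-\eta-g)$, which is increasing and convex on $[0,1-\eta)$. The last two inequalities give
\begin{equation}\label{rec}
\Big(1-\frac2\Gamma\Big)g_n-\frac3\Gamma\ \geq\ g_{n+1}\frac{u_{n+1}}{u_n}\ \geq\ \psi(g_{n+1}).
\end{equation}

The concave function $F(g)=(1-2/\Gamma)g-3/\Gamma-\psi(g)$ vanishes at $\gamma$, because $\psi(\gamma)=\rho\gamma$. Moreover,
\[
F'(\gamma)=1-\frac2\Gamma-\rho-\frac{\rho\gamma(1+\rho)}{1-\gamma}\geq1-\frac1{30}-\frac12-\frac1{12}>0.
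\]
So $F<0$ on $[0,\gamma)$. By \eqref{rec}, $F(\inf_ng_n)\geq0$, and hence $g_n\geq\gamma$ for all $n$.

On $I_0$ we have $y_1=0$, and $z_2(0)=0$ gives $\int_{I_0}y_2\leq\eta(1-u_0)$. Thus
\[
1-\gamma=\int_0^1(y_1+y_2)\leq\eta(1-u_0)+(1-g_0)u_0.
\]
Since $\eta<1-\gamma$ and $g_0\geq\gamma$, this forces $u_0=1$ and $g_0=\gamma$.

Whenever $g_n=\gamma$, both inequalities in \eqref{rec} must be equalities, so $g_{n+1}=\gamma$ and $u_{n+1}=\rho u_n$. The gap after $I_n$ therefore starts at $1-\rho^n$ and has length $(1-\theta)\rho^n$. It is slot $nk$. Hence $w_1+w_2\leq1-\chi$. Both sides have integral $1-\gamma$, so they agree almost everywhere.
\end{proof}

\emph{Proof of Theorem~\ref{undec}.}
Call a function \emph{periodic} if it is constant on each slot, with a value that depends only on the slot index modulo $k$. Lemma~\ref{embed} extends to circuits with periodic data, as follows.

After normalization only the supplies vary. Each supply is a constant plus a nonnegative combination of the indicators of the $k$ residue classes. The indicator of class $j$ is produced by a clock run on $[1-\theta^j,1]$, with its initial contents multiplied by $\theta^j$ and all its supplies, capacities and rates equal to zero before that interval. Scaling the clocks gives the required coefficients. The resulting circuit has finitely many break points.

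Let $\sigma$ clip each coordinate of a vector to $[0,1]$. We use the universal network of Siegelmann and Sontag \cite{SS} in the following form. There are a fixed rational matrix $H$ and vector $f$ such that, for the iteration
\[
\xi(n+1)=\sigma\big(H\xi(n)+f\big),
\]
it is undecidable, given rational $\xi(0)$ in the unit cube, whether $\xi_1(n)=0$ for all $n\geq1$.

We may assume that $H$ has nonnegative entries. Indeed, adjoin the coordinates $1-\xi_i$ and use $1-\sigma(y)=\sigma(1-y)$; a negative multiple of either $\xi_i$ or $1-\xi_i$ is a positive multiple of the other plus a constant. Choose $k$ so large that also $\rho\sum_jH_{ji}\leq1$ for every $i$.

Period $n$ consists of the slots $nk+r$, $0\leq r<k$, whose lengths are $\rho^n\ell_r$ with $\ell_r=\theta^r(1-\theta)$. For each coordinate take two tanks $X_i$ and $Y_i$, each with its own end vertices. Initially $X_i$ contains $\xi_i(0)$ and $Y_i$ is empty. All data are zero except in the following slots of each period.
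\begin{enumerate}
\item For $r=0$, tank $X_i$ has rate $1/\ell_0$. Wires lead from its head to the tail of each $Y_j$, with capacity $\rho H_{ji}/\ell_0$, and to the ground, with capacity $(1-\rho\sum_jH_{ji})/\ell_0$. The tail of $Y_j$ has supply $\rho f_j^+/\ell_0$.
\item For $r=1$, tank $Y_j$ has rate $\rho f_j^-/\ell_1$, and a wire of that capacity leads from its head to the ground.
\item For $r=2$, tank $Y_j$ has rate $\rho/\ell_2$. If $j\neq1$, a wire of that capacity leads from its head to the tail of $X_j$.
\item For $r=3$, tank $Y_j$ has rate $\rho(\sum_iH_{ji}+f_j^+)/\ell_3$, and a wire of that capacity leads from its head to the ground.
\end{enumerate}

Suppose that period $n$ starts with $\rho^n\xi_i(n)$ in each $X_i$ and with each $Y_i$ empty. In the first slot $X_i$ empties. Its outflow is either zero or the sum of the capacities of its wires, so the division among the wires is forced. Thus $Y_j$ receives $\rho^{n+1}(H\xi(n)+f^+)_j$.

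After the second slot, $Y_j$ contains $\rho^{n+1}(H\xi(n)+f)_j^+$. In the third slot it releases $\rho^{n+1}\xi_j(n+1)$. This amount goes to $X_j$ if $j\neq1$. For $j=1$, conservation holds exactly when the amount is zero. The fourth slot empties $Y_j$.

All contents tend to zero as $t\to1$. By induction, the circuit has a solution if and only if $\xi_1(n)=0$ for all $n\geq1$. Only its initial contents depend on $\xi(0)$, so Lemma~\ref{embed} completes the proof. \hfill$\Box$

\section{Conclusion}
With commensurate processing times, stepwise constant supply rates, and costs and constraints given at the grid times, the continuous-time routing problem is exactly a finite MIP. The program has polynomial size for acyclic networks of bounded depth. For unbounded depth, feasibility under linear side constraints is PSPACE-hard. With integral inventory costs, no exact mixed integer linear formulation can be computed in general.

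Several questions remain. We have not treated processing times with irrational ratios. The buffer version of Theorem~\ref{undec} uses capacity zero, and we do not know whether strictly positive buffer capacities give the same conclusion. The computational performance of Programs I and II has not been tested.

\end{document}
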